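# The Expected-Projection Method: A Short Proof of Its Weak Convergence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a measurable family of nonempty closed convex subsets of a separable Hilbert space, and suppose that it has an integrable selector. Butnariu [7] proved that the expected projection method (EPM) converges weakly exactly when the expected projection operator has a fixed point. He also proved that, if there is a square-integrable selector, the limit minimizes the mean squared distance to the sets. We derive his whole theorem, under the same hypotheses, from one elementary inequality. It concerns the mean squared distance with its value at the origin subtracted under the integral sign, a function which is finite even when the mean squared distance is not. The proof uses no fixed point theorem, firm nonexpansivity, asymptotic regularity or demiclosedness principle.

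**Keywords:** Metric projection, Bochner integral, Stochastic convex feasibility problem, Gradient method, Weak convergence.

**Classification:** 47J25, 90C25, 52A40

## 1 Introduction

**1.1** The subject of this note is the following iteration. Throughout, $(\Omega,\mathcal A,\mu)$ is a complete probability space, $H$ is a real separable Hilbert space, and $\omega\mapsto Q_\omega\subseteq H$ is a measurable mapping with nonempty closed convex values. We assume that it has an *integrable selector*: a Bochner integrable $\phi:\Omega\to H$ with $\phi(\omega)\in Q_\omega$ almost everywhere. Writing $P_\omega$ for the metric projection onto $Q_\omega$, put

$$\mathbf P(x)=\int_\Omega P_\omega(x)\,d\mu(\omega),\qquad f(x)=\int_\Omega d^2(x,Q_\omega)\,d\mu(\omega)\in[0,+\infty].\tag{1}$$

An *EPM sequence* is a sequence in $H$ satisfying $x^{k+1}=\mathbf P(x^k)$ for all $k\ge0$. The problem is to decide when such a sequence converges weakly and to identify its limit, without assuming that the sets intersect.

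**1.2** Butnariu and Flåm [8] studied this method for sets having an almost common point. The general problem was solved by Butnariu [7, Theorem 2.2].[^1] His proof, and the shortest one we can assemble from the present literature (see [2, Chapters 4, 5 and 12]), take the same six steps:

- (a) firm nonexpansivity is transferred from the projections to $\mathbf P$;
- (b) a fixed point theorem produces a fixed point from a bounded orbit;
- (c) the fixed point is used to show that $x^{k+1}-x^k\to0$;
- (d) a demiclosedness argument shows that weak accumulation points are fixed;
- (e) Opial's argument [13] shows that there is only one such point;
- (f) a separate computation gives the derivative of $f$, when $f$ is finite.

For finite $f$ there is also a well-known variational reading: the EPM is a gradient method for $f$. See [4, 9] for finitely many sets and [8, 12] for general families. Bùi and Combettes [6] identify expectations of proximity operators as proximity operators, again in a square-integrable setting. These approaches do not cover the theorem as stated, because its hypotheses allow $f\equiv+\infty$.

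**1.3** We replace $f$ by

$$g(x)=\int_\Omega\left[d^2(x,Q_\omega)-d^2(0,Q_\omega)\right]d\mu(\omega).\tag{2}$$

Lemma 2.1 bounds a difference of squared distances by an expression which is *affine* in $P_\omega(x)$. Such a bound can be integrated with only a first moment, and integration just replaces $P_\omega(x)$ by $\mathbf P(x)$. The resulting inequality shows that $g$ is finite, gives its derivative, and controls the iterates. Thus the estimate needed for step (f) also does the work of steps (a)–(d), and only the short step (e) remains. Section 2 contains the complete proof, and Section 3 illustrates the function $g$ for linear equations.

The ingredients are classical. Subtracting the value at a base point is the usual way of defining barycenters under a first moment condition; see Sturm [14]. Inequality (3) is the three-point inequality of smooth convex minimization, and its pointwise version goes back in substance to Moreau [11]. The summation in 2.5 is the one used by Güler [10] and by Beck and Teboulle [3], and the end of 2.5 is Opial's argument. Our contribution is to combine them so that the variational argument proves the entire theorem, with no square integrability assumption beyond the one in its part (C).

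[^1]: Our references to [7] follow the numbering of the version dated November 8, 1995.

## 2 The convergence theorem

**2.1** We take three standard facts for granted.

- The projection $p$ of $x$ onto a nonempty closed convex set satisfies $\langle x-p,p-q\rangle\ge0$ for every $q$ in the set, and depends nonexpansively on $x$.
- Every bounded sequence in $H$ has a weakly convergent subsequence. In particular, a bounded sequence with only one weak accumulation point converges weakly.
- For each $x$, the function $\omega\mapsto P_\omega(x)$ is measurable [1, Corollary 8.2.13].

Since $\|P_\omega(x)-x\|\le\|\phi(\omega)-x\|$ almost everywhere, the function $\omega\mapsto P_\omega(x)$ is integrable, and $\mathbf P$ is well defined.

**Lemma.** *The integrand in (2) is integrable for every $x\in H$, and for all $x,y,z\in H$,*

$$g(y)-g(z)\le\|y-\mathbf P(x)\|^2-\|z-\mathbf P(x)\|^2+\|z-x\|^2.\tag{3}$$

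**Proof.** Fix $\omega$, and let $p=P_\omega(x)$ and $q=P_\omega(z)$. Expanding the squares gives

$$\|z-q\|^2+\|z-x\|^2-\|z-p\|^2=\|(z-q)-(x-p)\|^2+2\langle x-p,p-q\rangle\ge0.$$

As $d(z,Q_\omega)=\|z-q\|$ and $d(y,Q_\omega)\le\|y-p\|$, it follows that

$$d^2(y,Q_\omega)-d^2(z,Q_\omega)\le\|y-p\|^2-\|z-p\|^2+\|z-x\|^2.\tag{4}$$

The terms $\|p\|^2$ cancel, so the right side is a continuous affine function of $p=P_\omega(x)$. It is therefore integrable in $\omega$, and its integral is the right side of (3). Exchanging $y$ and $z$ gives an integrable lower bound for the left side of (4), which is thus integrable too. The case $z=0$ is the first assertion, and integrating (4) gives (3). □

**2.2** Parts (A)–(C) below are Theorem 2.2 of [7]. Part (D) is a by-product of the proof.

**Theorem.** *Assume the hypotheses of 1.1.*

**(A)** *These five conditions are equivalent:*

- *(A1) $\operatorname{Fix}(\mathbf P)\ne\emptyset$;*
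- *(A2) some EPM sequence is bounded;*
- *(A3) some EPM sequence has a weak accumulation point and satisfies $x^{k+1}-x^k\to0$;*
- *(A4) some EPM sequence converges weakly;*
- *(A5) every EPM sequence converges weakly.*

**(B)** *If an EPM sequence converges weakly, its limit is a fixed point of $\mathbf P$.*

**(C)** *Suppose that at least one of the following holds:*

- *(i) $f$ is finite everywhere;*
- *(ii) $f$ is finite somewhere;*
- *(iii) $\omega\mapsto P_\omega(x)$ is square-integrable for every $x$;*
- *(iv) $Q$ has a square-integrable selector;*
- *(v) $\omega\mapsto P_\omega(x)$ is square-integrable for some $x$.*

*Then $f$ is finite, convex and continuously differentiable on $H$, and $\operatorname{Argmin}f=\operatorname{Fix}(\mathbf P)$. In particular, weak limits of EPM sequences minimize $f$.*

**(D)** *Even without (i)–(v), the function $g$ is convex and continuously differentiable, and $\operatorname{Argmin}g=\operatorname{Fix}(\mathbf P)$. Every EPM sequence satisfies*

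$$g(x^n)-g(z)\le\frac{\|x^0-z\|^2}{n}\qquad(z\in H,\ n\ge1),\tag{5}$$

*and $\|x^k\|\to\infty$ if $\operatorname{Fix}(\mathbf P)=\emptyset$.*

**2.3** Two comments precede the proof.

(j) The function $g$ can locate the limit when $f$ gives no information. Take Lebesgue measure on $\Omega=(0,1)$, $H=\mathbf R$ and $Q_\omega=\{\omega^{-1/2}\}$. Then $f\equiv+\infty$, whereas $g(x)=x^2-4x$ and $\mathbf P\equiv2$.

(jj) The proof does not use the requirement $x^{k+1}-x^k\to0$ in (A3), which can therefore be deleted. This, and the last assertion of (D), also follow from the general theory of firmly nonexpansive mappings; see Bruck and Reich [5].

**2.4** We begin with the properties of $g$ and part (C). The right side of (3) can be rewritten as $2\langle x-\mathbf P(x),y-z\rangle+\|y-x\|^2$. The special cases $y=x$ and $z=x$ therefore give, for all $x,u\in H$,

$$0\le g(u)-g(x)-2\langle x-\mathbf P(x),u-x\rangle\le\|u-x\|^2.\tag{6}$$

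By the first inequality, which is an equality at $x=u$, the function $g$ is a supremum of continuous affine functions. So it is convex and weakly lower semicontinuous. The two inequalities together show that $g$ is Fréchet differentiable, with $\nabla g(x)=2(x-\mathbf P(x))$. This gradient is continuous, because $\mathbf P$ is an average of nonexpansive mappings. The minimizers of a differentiable convex function are the zeros of its gradient, so

$$\operatorname{Argmin}g=\operatorname{Fix}(\mathbf P).\tag{7}$$

By (1) and (2), $f(x)=g(x)+f(0)$ for all $x$, where $f(0)$ may be $+\infty$. Hence (i) and (ii) each imply $f(0)<\infty$. So do (iii), (iv) and (v): each supplies a square-integrable selector $\psi$, and $f(0)\le\int_\Omega\|\psi\|^2d\mu$. In all five cases $f$ differs from $g$ by a real constant. This proves (C), except for its last sentence, which will follow from (B).

**2.5** Now let $\{x^k\}$ be an EPM sequence. With $x=x^k$ and $y=x^{k+1}=\mathbf P(x^k)$, inequality (3) reads

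$$g(x^{k+1})-g(z)\le\|x^k-z\|^2-\|x^{k+1}-z\|^2\qquad(z\in H).\tag{8}$$

The choice $z=x^k$ shows that $g(x^k)$ is nonincreasing. Summing (8) over $k=0,\dots,n-1$ then gives (5). If $z$ minimizes $g$, the left side of (8) is nonnegative. Hence

$$\|x^k-z\|\ \text{ is nonincreasing for every } z\in\operatorname{Argmin}g.\tag{9}$$

**Lemma.** *An EPM sequence which has a weak accumulation point[^2] converges weakly to a fixed point of $\mathbf P$.*

**Proof.** By (5), $g(x^n)\to\inf g$. Since $g$ is weakly lower semicontinuous, every weak accumulation point minimizes $g$, and so is a fixed point by (7). As there is at least one such point, (9) shows that the sequence is bounded. If $x'$ and $x''$ are weak accumulation points, then by (9) the numbers

$$2\langle x^k,x'-x''\rangle=\|x^k-x''\|^2-\|x^k-x'\|^2+\|x'\|^2-\|x''\|^2$$

converge. Their limit equals both $2\langle x',x'-x''\rangle$ and $2\langle x'',x'-x''\rangle$, so $x'=x''$. The sequence is thus bounded with exactly one weak accumulation point, and it converges weakly to that point. □

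[^2]: As in [7], this means the weak limit of a subsequence. The proof applies unchanged to cluster points in the weak topology.

**2.6** It remains to collect the conclusions. Lemma 2.5 contains (B). Each of (A2), (A3), (A4) and (A5) provides an EPM sequence with a weak accumulation point, and so implies (A1) by the same lemma.

Conversely, let $z$ be a fixed point. The constant sequence $x^k=z$ satisfies (A2), (A3) and (A4). By (7) and (9), every EPM sequence is bounded, so it has a weak accumulation point, and Lemma 2.5 gives (A5).

Of part (D), only the last assertion is left. If $\|x^k\|\not\to\infty$, some subsequence is bounded. There is then a weak accumulation point, and Lemma 2.5 gives a fixed point. This completes the proof of the theorem. □

## 3 An application of the EPM

**3.1** In [7, Section 3.2], a linear operator equation is written as a family of scalar equations. After normalization these take the form

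$$\langle e_\omega,x\rangle=\zeta(\omega),\qquad\omega\in\Omega,\tag{10}$$

where $\omega\mapsto e_\omega$ is a measurable family of unit vectors and $\zeta$ is an integrable real function. Let $Q_\omega$ be the hyperplane defined by (10). Then $f(0)=\int_\Omega\zeta^2d\mu$, so the least-squares functional $f$ is identically infinite unless $\zeta$ is square-integrable. Part (D) applies in either case.

**3.2** Put $Ax=\int_\Omega\langle e_\omega,x\rangle e_\omega\,d\mu(\omega)$ and $c=\int_\Omega\zeta(\omega)e_\omega\,d\mu(\omega)$.

**Corollary.** *In the setting of 3.1, let $\{x^k\}$ be an EPM sequence. If the equation $Ax=c$ has no solution, then $\|x^k\|\to\infty$. Otherwise $\{x^k\}$ converges weakly to a solution, and every solution $z$ satisfies*

$$\int_\Omega\langle e_\omega,x^n-z\rangle^2\,d\mu(\omega)\le\frac{\|x^0-z\|^2}{n}\qquad(n\ge1).$$

**Proof.** We have $P_\omega(x)=x+(\zeta(\omega)-\langle e_\omega,x\rangle)e_\omega$. The mapping $Q$ is measurable: for a dense sequence $\{u_j\}$ in $H$, the set $Q_\omega$ meets a given open set exactly when some $P_\omega(u_j)$ lies in it. Also, $\zeta(\omega)e_\omega$ is an integrable selector. Direct computation gives

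$$\mathbf P(x)=x+c-Ax,\qquad g(x)=\langle Ax,x\rangle-2\langle c,x\rangle.$$

So the fixed points of $\mathbf P$ are the solutions of $Ax=c$. For a solution $z$,

$$g(x)-g(z)=\langle A(x-z),x-z\rangle=\int_\Omega\langle e_\omega,x-z\rangle^2\,d\mu(\omega).$$

The assertions now follow from parts (A), (B) and (D) of Theorem 2.2. □
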